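# A SHORT PROOF OF THE BURKE–TSENG EXTENSION OF HOFFMAN'S BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffman's bound estimates the distance to the solution set of a linear system by a multiple of the residual. Burke and Tseng extended it, under a constraint qualification, to inclusions $Ax-a\in K$. Here $A$ is a continuous linear operator from a normed space $X$ into $\mathrm R^m$, $K$ is a closed convex cone, and distance is measured by a positively homogeneous convex function that is positive away from the origin. Their constant is a supremum over a cone of minimal multipliers, and it is finite if $K$ is polyhedral or $\operatorname{ran}(A)+K=\mathrm R^m$. We give a short proof of this theorem that uses neither Fenchel's duality theorem nor extreme points. It rests on the observation that, for residuals in the relative interior of $\operatorname{ran}(A)+K$, optimal multipliers are automatically minimal. When distance is measured by the norm, or $X$ is finite-dimensional, the proof needs no constraint qualification. In the general case, an example shows that an empty supremum must be read as $0$ rather than $-\infty$.

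**Key words.** error bound, Hoffman constant, convex cone, subgradient, minimal multiplier

**AMS subject classifications.** 90C25, 90C31, 90C48, 49K40

## 1. Introduction.

Hoffman [8] proved in 1952 that a point which nearly satisfies a consistent system of linear inequalities $A\xi\le a$ lies near a point which satisfies it exactly. More precisely, the distance from $x$ to the solution set is at most a multiple of $\|[Ax-a]_+\|$, and the multiple can be chosen independently of $x$ and $a$. Since residuals are easy to compute and distances are not, the bound is a basic tool in sensitivity analysis and in the convergence theory of algorithms.

Much later work concerns the constant. Formulas for it were obtained by Robinson [13], Li [10], Klatte and Thiere [9], and Güler, Hoffman, and Rothblum [7], and later by Azé and Corvellec [1] and Zălinescu [17]. Peña, Vera, and Zuluaga [12] characterized the best constant for polyhedral systems, and Camacho, Cánovas, and Parra [6] treated semi-infinite systems. Error bounds for conic systems in Banach spaces are studied in [11], [18].

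In this paper we return to the theorem of Burke and Tseng [5, Thm. 6], which concerns the inclusion
$$A\xi-a\in K$$
for an arbitrary closed convex cone $K\subset\mathrm R^m$ and a general measure of distance. Their proof, the only one we know in this generality, has three stages. The duality theorem of Borwein and Lewis [4] first writes the distance as a supremum over the polar cone. The polar cone is then cut into fibers, and the supremum is moved to their extreme points, which lie in a certain cone $W$. Finally, the representation of a closed convex set by extreme points and recession directions is used to bound the relevant part of $W$.

Our contribution is a proof of this theorem, with the same constants, in which none of these stages appears (§§2–4). It also removes the constraint qualification when distance is measured by the norm or the underlying space is finite-dimensional. The one change we make in the statement is to give an empty supremum the value $0$; with the value $-\infty$ used in [5], the theorem fails in a degenerate case (see the remarks in §4). The two companion results [5, Thms. 8 and 9] are deduced in §§5 and 6.

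The argument has two ingredients. First, we regard the distance as a function of the residual. At a relative interior point of its domain this function has a subgradient, and the subgradient is already in $W$, so there is nothing to reduce. Boundary points are reached by a limit. Second, the definition of $W$ by itself gives the finiteness of the constant, since the limiting direction of an unbounded sequence of multipliers could be subtracted from its terms.

Several of the tools are borrowed. The cone $W$ is that of [5]. In the polyhedral case, the closest relative of our approach is the use of surjective subsystems in [12] (see §5). Reading multipliers as subgradients of a value function is classical [16]. The subtraction in §3 is the property of polyhedra called retractiveness in [3]. In the last step of Theorem 3 we correct the polyhedral constraints by Hoffman's bound and the others by a relative interior point, a device familiar from [2], [14].

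Our notation follows [5]. Throughout, $X$ is a real normed linear space, $A:X\to\mathrm R^m$ is a continuous linear operator with adjoint $A^*$, and $K\subset\mathrm R^m$ is a nonempty closed convex cone. The space $\mathrm R^m$ carries the usual inner product and an arbitrary norm $\|\cdot\|$, which defines $\operatorname{dist}(\cdot\mid K)$. Dual norms are written $\|\cdot\|_*$, relative interiors $\operatorname{ri}$, and $K^\circ=\{y:\langle y,k\rangle\le0\ \forall k\in K\}$. By a *gauge* we mean a real-valued convex function $h$ on $X$ that is positively homogeneous of degree 1 and positive except at the origin. The polar of a gauge $h$ and the conjugate of a function $f$ are
$$h^\circ(x^*)=\sup_{\xi\ne0}\frac{\langle x^*,\xi\rangle}{h(\xi)},\qquad f^*(x^*)=\sup_\xi\{\langle x^*,\xi\rangle-f(\xi)\}.$$
We set $\sup\emptyset=0$ and $\infty\cdot0=0$. Sections 2–4 use only the following facts about convexity in $\mathrm R^m$ [15, Thms. 6.2, 10.1, 19.1, 23.4]:

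- A nonempty convex set has a nonempty relative interior.
- A finite convex function on a convex set has a subgradient at each relative interior point. If the set is a subspace, the function is continuous.
- A polyhedral cone is finitely generated.

## 2. Finding multipliers in the cone $W$.

Let
$$D:=\operatorname{ran}(A)+K,\qquad E:=\operatorname{span}(D),\qquad Z:=\{z\in K^\circ\cap E: A^*z=0\},$$
and define the cone of *minimal multipliers*
$$W:=\{y\in K^\circ\cap E:\ y-z\notin K^\circ\text{ for every nonzero }z\in Z\}.\tag{1}$$
This is the cone $W_1$ of [5, (13)], because the subspace $S$ used there is $E^\perp$. Note that each $z\in Z$ satisfies $\langle z,\cdot\rangle\le0$ on $D$. For a gauge $h$, let
$$V:=\{y\in W: h^\circ(A^*y)\le1\},\qquad \mu:=\sup_{y\in V}\|y\|_*.\tag{2}$$

The quantity to be estimated is
$$v(r):=\inf\{h(\xi): r-A\xi\in K\},\qquad r\in D.$$
Indeed, for $a\in\operatorname{ran}(A)-K$ and $x\in X$, a change of variable gives
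$$\inf_{A\xi-a\in K}h(x-\xi)=v(Ax-a).\tag{3}$$
The function $v$ is finite, nonnegative, and sublinear on the convex cone $D$. In particular, it is continuous on the subspace $\operatorname{ran}(A)$. It vanishes on $K$ and satisfies $v(A\xi)\le h(\xi)$. Moreover,
$$\langle y,\cdot\rangle\le v\ \text{ on }D\quad\Longleftrightarrow\quad y\in K^\circ\ \text{ and }\ h^\circ(A^*y)\le1,\tag{4}$$
since both sides say that $\langle y,A\xi+k\rangle\le h(\xi)$ for all $\xi\in X$ and $k\in K$.

The following lemma is the key to the paper.

**LEMMA 1.** *For every $r\in\operatorname{ri}D$ there is a $y\in V$ with $v(r)=\langle y,r\rangle$.*

*Proof.* Let $y$ be a subgradient of $v$ at $r$, so that $v(s)\ge v(r)+\langle y,s-r\rangle$ for all $s\in D$. After an orthogonal projection we may assume $y\in E$. The choices $s=0$ and $s=2r$ give $v(r)=\langle y,r\rangle$, and hence $\langle y,\cdot\rangle\le v$ on $D$. By (4), $y\in K^\circ$ and $h^\circ(A^*y)\le1$.

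To see that $y\in W$, suppose that $z\in Z$ and $y-z\in K^\circ$. Since $A^*(y-z)=A^*y$, (4) gives $\langle y-z,r\rangle\le v(r)=\langle y,r\rangle$, that is, $\langle z,r\rangle\ge0$. But $r+\epsilon z\in D$ for small $\epsilon>0$, so
$$0\ge\langle z,r+\epsilon z\rangle\ge\epsilon\langle z,z\rangle .$$
Thus $z=0$. $\square$

## 3. Checking for boundedness.

We next show that the constant is finite under either of the conditions given in [5].

**LEMMA 2.** *If $K$ is polyhedral or $\operatorname{ran}(A)+K=\mathrm R^m$, then $\mu<\infty$.*

*Proof.* Otherwise there are $y_n\in V$ with $\|y_n\|_*\to\infty$ and $y_n/\|y_n\|_*\to z\ne0$. Dividing $\langle y_n,A\xi\rangle\le h(\xi)$ by $\|y_n\|_*$ gives $\langle z,A\xi\rangle\le0$ for all $\xi$. Hence $A^*z=0$ and $z\in Z$. If $D=\mathrm R^m$, this is impossible, because $\langle z,\cdot\rangle\le0$ on $D$.

If $K$ is polyhedral, let $c$ be one of its finitely many generators. Either $\langle z,c\rangle=0$, and then $\langle y_n-z,c\rangle\le0$ for all $n$, or $\langle z,c\rangle<0$, and then $\langle y_n-z,c\rangle\to-\infty$. Therefore $y_n-z\in K^\circ$ for large $n$, contrary to $y_n\in W$. $\square$

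## 4. Deriving the bound: General case.

It remains to pass from $\operatorname{ri}D$ to the boundary of $D$. We say that $h$ *dominates* $A$ if there is a $\gamma>0$ with $\|A\xi\|\le\gamma h(\xi)$ for all $\xi\in X$. The norm of $X$ dominates $A$, and so does every gauge when $X$ is finite-dimensional. Case (ii) below is therefore needed only for other gauges on infinite-dimensional spaces.

**THEOREM 3.** *Let $h$ be a gauge and let $r\in D$. Assume that one of the following holds.*

(i) *$h$ dominates $A$.*

(ii) *$K=K_1\cap K_2$, where $K_1$ is a polyhedral cone and $K_2$ is a closed convex cone, and $r\in\operatorname{ran}(A)+(K_1\cap\operatorname{ri}K_2)$.*

*Then*
$$v(r)=\sup_{y\in V}\langle y,r\rangle\le\mu\operatorname{dist}(r\mid K).\tag{5}$$

*Proof.* Denote the supremum by $\sigma$. For $y\in V$ and $k\in K$ we have $\langle y,r\rangle\le\langle y,r-k\rangle\le\|y\|_*\|r-k\|$, which gives the inequality in (5). By (4), $\sigma\le v(r)$. We must show that $v(r)\le\sigma$.

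The nonempty set $\operatorname{ri}D$ is invariant under translation by $\operatorname{ran}(A)$, so it contains a point $e\in K$. Since $D$ is a convex cone, $r+e/n\in\operatorname{ri}D$ for $n=1,2,\dots$. Lemma 1 supplies $y_n\in V$ with
$$v(r+e/n)=\langle y_n,r+e/n\rangle\le\langle y_n,r\rangle\le\sigma .$$
We may therefore write
$$r+e/n=u_n+k_n,\qquad u_n=A\xi_n,\quad k_n\in K,\quad v(u_n)\le h(\xi_n)\le\sigma+1/n.\tag{6}$$

(i) Here $(u_n)$ is bounded, so a subsequence converges to some $u\in\operatorname{ran}(A)$. Since $K$ is closed, $r-u\in K$. Along that subsequence, $v(r)\le v(u)=\lim v(u_n)\le\sigma$.

(ii) Write $r=u_0+k_0$ with $u_0\in\operatorname{ran}(A)$ and $k_0\in K_1\cap\operatorname{ri}K_2$. The cone $Q:=K_1\cap\operatorname{span}(K_2)$ is polyhedral and contains $K$. The point $r-u_n=k_n-e/n$ lies in $\operatorname{ran}(A)+Q$ and is within $\|e\|/n$ of $Q$. Apply case (i) and Lemma 2 to the cone $Q$, the embedding of $\operatorname{ran}(A)$ in $\mathrm R^m$, and the gauge $\|\cdot\|$. This yields $w_n\in\operatorname{ran}(A)$ with
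$$w_n\to0,\qquad q_n:=r-u_n-w_n\in Q.$$
The vectors $q_n-k_n=-e/n-w_n$ lie in $\operatorname{span}(K_2)$ and tend to zero. Fix $t>0$. Since $tk_0\in\operatorname{ri}K_2$, for large $n$ the point $q_n+tk_0=k_n+(tk_0+q_n-k_n)$ is in $K_2$. It is also in $K_1$, and hence in $K$. As $(1+t)r=u_n+w_n+tu_0+(q_n+tk_0)$, we obtain
$$v(r)\le(1+t)v(r)\le v(u_n)+v(w_n)+t\,v(u_0).$$
Letting $n\to\infty$ and then $t\to0$, and using (6), we get $v(r)\le\sigma$. $\square$

We can now state the theorem of Burke and Tseng. Parts (a) and (b) of [5, Thm. 6] are the cases $p=1$ and $p>1$ under the second hypothesis in (a) below. The three expressions for $\mu$ are their constant $\mu_2$, its equality-constrained form, and their constant $\mu_3$.

**THEOREM 4.** *Let $f$ be a real-valued convex function on $X$ that is positively homogeneous of degree $p\in[1,\infty)$ and positive except at the origin. Then $h:=f^{1/p}$ is a gauge, and the following hold with $W$ and $\mu$ given by (1) and (2).*

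(a) *Let $a\in\operatorname{ran}(A)-K$. Assume either that $h$ dominates $A$, or that $K=K_1\cap K_2$ with $K_1$ a polyhedral cone, $K_2$ a closed convex cone, and $a\in\operatorname{ran}(A)-(K_1\cap\operatorname{ri}K_2)$. Then*
$$\inf_{A\xi-a\in K}f(x-\xi)^{1/p}\le\mu\operatorname{dist}(Ax-a\mid K)\qquad\forall x\in X.\tag{7}$$

(b) *We have*
$$\mu=\sup\{\|y\|_*: y\in W,\ h^\circ(A^*y)=1\},\tag{8}$$
*and, if $p>1$ and $1/p+1/q=1$,*
$$\mu=p^{-1/p}q^{-1/q}\sup\{\|y\|_*: y\in W,\ f^*(A^*y)=1\}.\tag{9}$$

(c) *If $K$ is polyhedral or $\operatorname{ran}(A)+K=\mathrm R^m$, then $\mu<\infty$. If $h$ dominates $A$ and $\operatorname{ran}(A)\not\subset K$, then $\mu>0$, so the sets in (8) and (9) are nonempty.*

*Proof.* For nonzero $\xi,\eta\in X$, the point $(\xi+\eta)/(h(\xi)+h(\eta))$ is a convex combination of $\xi/h(\xi)$ and $\eta/h(\eta)$, at both of which $f=1$. Hence $h(\xi+\eta)\le h(\xi)+h(\eta)$, and $h$ is a gauge.

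(a) This is (5) with $r=Ax-a$, by (3).

(b) A nonzero $y\in W$ has $A^*y\ne0$, since otherwise $z=y$ violates (1). Thus each nonzero $y\in V$ has $0<h^\circ(A^*y)\le1$. Dividing $y$ by this number keeps it in $W$ and does not decrease its norm, which proves (8). For $p>1$ and $\kappa:=p^{1/p}q^{1/q}$,
$$f^*(x^*)=\sup_{t>0}\{t\,h^\circ(x^*)-t^p\}=\bigl(h^\circ(x^*)/\kappa\bigr)^q .$$
So $f^*(A^*y)=1$ if and only if $h^\circ(A^*y)=\kappa$, and (9) follows from (8) by scaling.

(c) The first claim is Lemma 2. If $h$ dominates $A$, then $\operatorname{dist}(r\mid K)\le\|A\xi\|\le\gamma h(\xi)$ whenever $r-A\xi\in K$, so $\operatorname{dist}(r\mid K)\le\gamma v(r)$ on $D$. If also $\mu=0$, then $v=0$ by (5), whence $\operatorname{ran}(A)\subset K$. $\square$

*Remarks.*

1. In [5] an empty supremum is $-\infty$. This affects (8) and (9) only when $\mu=0$. If $\operatorname{ran}(A)\subset K$, the convention is immaterial, since both sides of (7) vanish. If $\mu=0$ and $\operatorname{ran}(A)\not\subset K$, the value $-\infty$ makes (7) false at every $x$ that is not a solution. Thus Theorem 4 contains every valid instance of [5, Thm. 6].

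2. The exceptional case does occur. Let $X=\ell_1\times\mathrm R$ and
$$h(\xi,\beta)=\|\xi\|_2+|\beta|,\qquad A(\xi,\beta)=\Bigl(\sum_i\xi_i,\ \beta,\ 0\Bigr),\qquad K=\{k\in\mathrm R^3: k_1,k_3\ge0,\ k_2^2\le k_1k_3\}.$$
Let $y\in V$. Testing $h^\circ(A^*y)\le1$ on $\xi=\pm(1/n,\dots,1/n,0,\dots)$, with $n$ nonzero entries, gives $y_1=0$. Testing $y\in K^\circ$ on $(\beta^2,\beta,1)\in K$ then gives $y_2=0$. So $A^*y=0$, which forces $y=0$, and $\mu=0$. Yet the residual $(0,1,1)$ lies in $\operatorname{ran}(A)+\operatorname{ri}K$ and not in $K$.

3. In the same example, $r=(0,1,0)\in D$ has $v(r)=1$. Hence hypotheses (i) and (ii) of Theorem 3 cannot both be dropped.

## 5. Deriving the bound: Cartesian product case.

Let $Ax=(\langle A_1,x\rangle,\dots,\langle A_m,x\rangle)^T$ and $K=I_1\times\dots\times I_m$, where each $I_i$ is $(-\infty,0]$, $\{0\}$, or $[0,\infty)$. Put $\mathcal I:=\{i:I_i=\{0\}\}$ and $J(y):=\mathcal I\cup\{i:y_i\ne0\}$. Let $W_2$ be the set of $y\in K^\circ$ for which the $A_i$, $i\in J(y)$, are linearly independent. We recover [5, Thm. 8]; the passage to a vertex below is essentially the argument of [5, Lemma 7].

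**THEOREM 5.** *Let $A$ and $K$ be as above, with the $A_i$, $i\in\mathcal I$, linearly independent, and let $f$ be the norm of $X$. Then (7) holds for every $a\in\operatorname{ran}(A)-K$, and*
$$\mu=\sup\{\|y\|_*: y\in W_2,\ \|A^*y\|_*=1\}<\infty .$$

*Proof.* By Theorem 4, it suffices to show that $W$ can be replaced by $W_2$ in (8). The independence assumption gives $E=\mathrm R^m$. For $y,z\in K^\circ$, we have $y-\epsilon z\in K^\circ$ for some $\epsilon>0$ exactly when $J(z)\subset J(y)$. So a point $y\in K^\circ$ is in $W$ if and only if no nonzero $z\in Z$ has $J(z)\subset J(y)$. In particular, $W_2\subset W$.

For $y\in W$, this criterion shows that the polyhedron $\{y'\in K^\circ: A^*y'=A^*y,\ J(y')\subset J(y)\}$ has no nonzero recession direction and is thus bounded. The dual norm attains its maximum there at a vertex $y'$. A linear dependence among the $A_i$, $i\in J(y')$, would let us move from $y'$ in two opposite directions within the polyhedron. Hence $y'\in W_2$. $\square$

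*Remark.* For $X=\mathrm R^n$ and $K=(-\infty,0]^m$, the criterion above and Gordan's theorem show that the supports of the elements of $W$ are the sets $J$ for which $\langle A_i,\xi\rangle<0$, $i\in J$, is solvable. Thus $\mu$ is the sharp constant of [12, (3)].

## 6. Passing to convex set inclusions.

Let $B:X\to\mathrm R^m$ be continuous and linear, and let $C\subset\mathrm R^m$ be nonempty, closed, and convex, with recession cone $\operatorname{rec}(C)$. As in [5], set
$$A\xi:=(0,B\xi),\qquad K:=\operatorname{cl}\operatorname{cone}(\{-1\}\times C)\subset\mathrm R^{1+m}.$$
Then $(-1,c)\in K$ if and only if $c\in C$, and $(0,d)\in K$ if and only if $d\in\operatorname{rec}(C)$. Also, $K$ is polyhedral when $C$ is [15, Thms. 8.2, 19.7]. Let $W$ and $V$ be given by (1) and (2) for these data, with $h$ the norm of $X$. We obtain [5, Thm. 9] without its constraint qualification.

**THEOREM 6.** *For every $b\in\operatorname{ran}(B)-C$ and every $x\in X$,*
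$$\inf_{B\xi-b\in C}\|x-\xi\|\le\nu\operatorname{dist}(Bx-b\mid C),\qquad\text{where}\quad \nu:=\sup_{\substack{(\alpha,y)\in W\\ \|B^*y\|_*\le1}}\|y\|_*.$$
*The supremum may be restricted to $\|B^*y\|_*=1$, and it is then over a nonempty set if $\operatorname{ran}(B)\not\subset\operatorname{rec}(C)$. If $C$ is polyhedral or $\operatorname{ran}(B)+\operatorname{rec}(C)=\mathrm R^m$, then $\nu<\infty$.*

*Proof.* The left-hand side is $v(r)$ for $r=(-1,Bx-b)\in D$. For $(\alpha,y)\in V$ and $c\in C$,
$$\langle(\alpha,y),r\rangle\le\langle(\alpha,y),r-(-1,c)\rangle\le\|y\|_*\|Bx-b-c\|.$$
The bound follows from the equality in (5), case (i). The restriction to $\|B^*y\|_*=1$ is the scaling used for (8), and nonemptiness follows from Theorem 4(c).

If $C$ is polyhedral, Lemma 2 gives $\nu<\infty$. If $\operatorname{ran}(B)+\operatorname{rec}(C)=\mathrm R^m$, write any $s\in\mathrm R^m$ as $B\xi+d$ with $d\in\operatorname{rec}(C)$. Then $\langle y,s\rangle\le\|\xi\|$ for all $(\alpha,y)\in V$. Taking for $s$ the coordinate vectors and their negatives shows that $\nu<\infty$. $\square$

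## REFERENCES

[1] D. Azé and J.-N. Corvellec, *On the sensitivity analysis of Hoffman constants for systems of linear inequalities*, SIAM J. Optim., 12 (2002), pp. 913–927.

[2] H. H. Bauschke, J. M. Borwein, and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Programming, 86 (1999), pp. 135–160.

[3] D. P. Bertsekas and P. Tseng, *Set intersection theorems and existence of optimal solutions*, Math. Programming, 110 (2007), pp. 287–314.

[4] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming, 57 (1992), pp. 15–48.

[5] J. V. Burke and P. Tseng, *A unified analysis of Hoffman's bound via Fenchel duality*, SIAM J. Optim., 6 (1996), pp. 265–282.

[6] J. Camacho, M. J. Cánovas, and J. Parra, *From calmness to Hoffman constants for linear semi-infinite inequality systems*, arXiv:2107.10000, 2021.

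[7] O. Güler, A. J. Hoffman, and U. G. Rothblum, *Approximations to solutions to systems of linear inequalities*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 688–696.

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Natl. Bur. Standards, 49 (1952), pp. 263–265.

[9] D. Klatte and G. Thiere, *Error bounds for solutions of linear equations and inequalities*, Z. Oper. Res., 41 (1995), pp. 191–214.

[10] W. Li, *The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program*, Linear Algebra Appl., 187 (1993), pp. 15–40.

[11] K. F. Ng and W. H. Yang, *Error bounds for abstract linear inequality systems*, SIAM J. Optim., 13 (2002), pp. 24–43.

[12] J. Peña, J. C. Vera, and L. F. Zuluaga, *New characterizations of Hoffman constants for systems of linear constraints*, Math. Programming, 187 (2021), pp. 79–109; equation numbers refer to arXiv:1905.02894.

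[13] S. M. Robinson, *Bounds for error in the solution set of a perturbed linear program*, Linear Algebra Appl., 6 (1973), pp. 69–81.

[14] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[16] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, PA, 1974.

[17] C. Zălinescu, *Sharp estimates for Hoffman's constant for systems of linear inequalities and equalities*, SIAM J. Optim., 14 (2003), pp. 517–533.

[18] X. Y. Zheng and K. F. Ng, *Error bound moduli for conic convex systems on Banach spaces*, Math. Oper. Res., 29 (2004), pp. 213–228.
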